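\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\rec}{\chi_{\mathrm{rec}}}
\newcommand{\on}{\chi_{\mathrm{on}}}

\title{The Cost of Sampling with Replacement:\\ Stability and Generalization of SGD under Population Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
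One pass of stochastic gradient descent (SGD) over $n$ examples has excess risk $O(n^{-1/2})$ whenever the population risk is convex, even if the individual losses are not. We ask what happens when the examples are drawn from the training set \emph{with replacement}, as is usual in stability analysis. For smooth Lipschitz losses in dimension $d$, we show that the best worst-case excess risk is
\[
\min\big\{d^{1/4}n^{-1/2},\,n^{-1/3}\big\}
\]
up to a factor $\sqrt{\log n}$. For $d\geq(n\log n)^{2/3}$ it is $(n\log n)^{-1/3}$ up to constants. The lower bound covers every predetermined choice of horizon, batch sizes, averaging weights and step sizes up to $2/L$, where $L$ is the smoothness constant. It holds even for quadratic population risks. The customary tuning, $n$ steps of size $n^{-1/2}$, has constant worst-case excess risk in dimension $n$. The upper bound in high dimension follows from a new estimate of on-average model stability, which also identifies the number of steps at which overfitting begins.
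\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) is analyzed in two forms. The first uses each example once. Its excess risk is $O(n^{-1/2})$, which is optimal \cite{NY}, and the proof needs convexity of the population risk only. The second draws an index uniformly at random at every step. This is the usual form in the stability literature \cite{HRS,LY,BFGT}. For convex losses, $n$ steps of the second form also achieve $O(n^{-1/2})$ \cite{HRS,KLMS}.

Lei and Ying \cite[Section 5]{LY} proposed to move the convexity assumption from the losses to the objective. They obtained the rate $O(n^{-1/2})$ for SGD with replacement when the losses are smooth and the empirical risk $F_S$ is convex for every sample $S$. Their motivating example is AUC maximization, where non-convex losses have a convex expectation. However, the hypothesis and the example differ. Applied to $S=\{z,\ldots,z\}$, the hypothesis makes every loss convex, while the property verified in the example is convexity of the \emph{population} risk. This suggests the following question.

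\begin{quote}
\emph{If the losses are smooth and only the population risk is convex, how well can SGD with replacement learn, and how should it be tuned?}
\end{quote}

We show that in high dimension it is polynomially worse than one-pass SGD, whatever the tuning. Our contributions are the following.

\noindent$\bullet$~We bound the on-average model stability under population convexity. The bound has the form found in \cite{LY}, with one more term in the expansion factor that accounts for drawing an example twice. It gives excess risk $O((n\log n)^{-1/3})$ in every dimension. A second argument gives $O(d^{1/4}n^{-1/2})$.

\noindent$\bullet$~Our main result is a lower bound for all schedules of step sizes, batch sizes and averaging weights. It matches the upper bounds up to constants when $d\geq(n\log n)^{2/3}$, and up to $\sqrt{\log n}$ for all $d$. Ignoring logarithms, optimally tuned SGD with replacement therefore needs
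\[
\min\big\{\sqrt d\,\varepsilon^{-2},\ \varepsilon^{-3}\big\}
\]
examples to reach excess risk $\varepsilon$. One-pass SGD needs $\varepsilon^{-2}$, and uniform convergence needs $d\varepsilon^{-2}$.

\noindent$\bullet$~We locate the onset of overfitting. In high dimension, $T$ steps of size $T^{-1/2}$ give excess risk $O(T^{-1/2})$ until $T$ is of order $(n\log n)^{2/3}$. From there to the end of the first epoch, the worst-case excess risk is of order $T/n$. For the tunings of \cite[Theorem 9]{LY} it is of order $\min\{1,\sqrt{d/n}\}$ once $d$ exceeds a multiple of $\log^2n$.

Section \ref{sec:work} reviews earlier results and Section \ref{sec:form} fixes the setting. Upper bounds appear in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{Related Work}\label{sec:work}
\textbf{Stability of SGD}. Hardt et al.\ \cite{HRS} proved uniform stability for smooth convex losses. Their bounds for non-convex losses need step sizes of order $1/t$. Non-smooth convex losses were treated in \cite{LY,BFGT}. On-average model stability was introduced in \cite{LY}, and stability was used to compare empirical and population gradients in \cite{Lei}.

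\smallskip
\textbf{Sampling with Replacement}. The closest work is that of Koren et al.\ \cite[Section 4]{KLMS}. For convex Lipschitz losses, they showed that $n$ steps with replacement and a suitable weighted average give excess risk $O(n^{-1/2})$. They view each draw as a mixture of a fresh example and a used one, and our upper bounds borrow this idea. Our lower bound shows that their theorem has no extension to population convexity. Vansover-Hager et al.\ \cite{VKL} proved that SGD with replacement can overfit non-smooth convex losses after order $n\log n$ steps of constant size, by which time every example has been seen.

\smallskip
\textbf{Convexity in Expectation}. Sekhari et al.\ \cite{SSK} showed that one-pass SGD can succeed under population convexity while regularized empirical risk minimization fails. In the same setting, \cite[Section 3.1]{KLMS} gives a non-smooth example in exponential dimension where one-pass SGD has a large generalization gap, although its excess risk stays optimal. Livni \cite{LivniA} proved that $\Omega(\varepsilon^{-3})$ examples are needed to answer the gradient queries of a general adaptive analyst accurately. That bound concerns the accuracy of gradient estimates rather than the risk of SGD.

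\smallskip
\textbf{Lower Bound Constructions}. Our construction uses several known ideas. Attaching a random label to each point of a spherical code is due to Feldman \cite{Feldman}. Storing information about the sample in the iterate, and later steering by it, was developed in \cite{AKL,KLMS,SchSK,LivniB}. A quadratic term with a mean-zero coefficient appears in \cite{KLMS}. These works steer the iterate with non-smooth terms. Here the losses must be smooth, the population risk must stay convex, and the construction must handle an arbitrary schedule.

\section{Problem Formulation}\label{sec:form}
The sample $S=\{z_1,\ldots,z_n\}$ consists of independent draws from a distribution $\rho$. For a loss $f$ and a model $\bw\in\Omega\subseteq\rbb^d$, write $F(\bw)=\ebb_z[f(\bw;z)]$ and $F_S(\bw)=\frac1n\sum_if(\bw;z_i)$. Let $\bw^*$ minimize $F$ over $\Omega$. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\asymp$ denotes equality up to constant factors.

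\begin{assumption}\label{ass:reg}
The set $\Omega$ is closed and convex, contains $0$, and has diameter at most $D$. For every $z$, the function $f(\cdot;z)$ is differentiable, and on $\Omega$ its gradient is bounded by $G$ and $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Population convexity]\label{ass:conv}
The function $F$ is convex on $\Omega$.
\end{assumption}

\begin{definition}[SGD with Replacement]
A \emph{schedule} $A$ consists of a horizon $T$ and, for $t\leq T$, step sizes $\eta_t\in(0,2/L]$, batch sizes $B_t\in\mathbb N$ and weights $\pi_t\geq0$ with $\sum_t\pi_t=1$. These may depend on $n$ and $d$, but not on the sample or the drawn indices. Starting from $\bw_1=0$, SGD computes
\begin{equation}\label{SGD}
\bw_{t+1}=\Pi_\Omega\Big(\bw_t-\frac{\eta_t}{B_t}\sum_{l=1}^{B_t}\nabla f(\bw_t;z_{i_{t,l}})\Big)
\end{equation}
and returns $\bar\bw=\sum_{t\leq T}\pi_t\bw_t$. Here $\Pi_\Omega$ is the Euclidean projection, and the $i_{t,l}$ are independent and uniform on $\{1,\ldots,n\}$.
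\end{definition}
The \emph{standard schedule} $A_T$ has $\eta_t=T^{-1/2}$, $B_t=1$ and $\pi_t=1/T$. Let $\mathcal P_d$ be the class of problems $(\Omega,f,\rho)$ in $\rbb^d$ that satisfy Assumptions \ref{ass:reg} and \ref{ass:conv} with $G=L=1$ and $D=4$. We study the worst-case excess risk
\[
\rcal_{n,d}(A)=\sup_{\mathcal P_d}\big(\ebb[F(\bar\bw)]-F(\bw^*)\big),
\]
where the expectation is over the sample and the indices.

\begin{definition}[On-average Model Stability \cite{LY}]
Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Let $\bw_t^{(i)}$ be produced by \eqref{SGD} from $S^{(i)}$, with the same indices as $\bw_t$. The $\ell_2$ on-average model stability of the $t$-th iterate is
\[
\epsilon_t=\Big(\frac1n\sum_{i=1}^n\ebb\big[\|\bw_t-\bw_t^{(i)}\|^2\big]\Big)^{1/2}.
\]
\end{definition}

\section{Stability with Population Convexity}\label{sec:upper}
The results of this section are proved in Appendix \ref{app:upper}.

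\medskip
\textbf{Stability bounds}. An example that has not yet been drawn is independent of the current iterate, so on average it acts like the convex function $F$. To first order in the step size, only the examples already drawn can push two trajectories apart.

\begin{theorem}[Stability bounds]\label{thm:stab}
Let Assumptions \ref{ass:reg} and \ref{ass:conv} hold and let $B_t=1$. Then
\[
\max_{j\leq t+1}\epsilon_j\leq\frac{4GC_t}{n}\sum_{j=1}^t\eta_j+2G\Big(\frac{C_t}n\sum_{j=1}^t\eta_j^2\Big)^{1/2},
\]
where $C_t=\prod_{j=1}^t\big(1+L^2\eta_j^2+2L\eta_j\min\{j/n,1\}\big)$.
\end{theorem}
\begin{remark}
Deleting the term $2L\eta_j\min\{j/n,1\}$ gives the bound of \cite[Theorem 8]{LY} for convex $F_S$. For $A_T$ with $T\leq n$, the new term contributes a factor of about $\exp(LT^{3/2}/n)$. Remark \ref{rem:sharp} shows that it is needed.
\end{remark}

\textbf{Generalization bounds}. Since $F_S$ may be non-convex, the usual bounds on the optimization error are unavailable. We apply stability to the linearized loss $\langle\nabla f(\bw;z),\bw-\bw^*\rangle$ instead.

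\begin{theorem}[Generalization bounds]\label{thm:gen}
Let Assumptions \ref{ass:reg} and \ref{ass:conv} hold. Let $B_t=1$, $\pi_t\propto\eta_t$ and $T_n=\min\{T,n\}$. For an absolute constant $C$,
\begin{multline*}
\ebb[F(\bar\bw)]-F(\bw^*)\leq\frac{D^2+G^2\sum_{t\leq T}\eta_t^2}{2\sum_{t\leq T}\eta_t}\\
+(G+LD)\min\Big\{\max_{t\leq T}\epsilon_t,\ \frac{CD\sqrt{T_n\min\{d,T_n\}}}{n}\Big\}.
\end{multline*}
\end{theorem}

\begin{corollary}\label{cor:upper}
The standard schedule satisfies the following for every $d$.
\begin{enumerate}[(a)]
\item If $T=\lceil n/\sqrt d\,\rceil$, then $\rcal_{n,d}(A_T)=O(d^{1/4}n^{-1/2})$.
\item If $T\leq(\frac17n\log n)^{2/3}$, then $\rcal_{n,d}(A_T)=O(T^{-1/2})$. The largest such $T$ gives $O((n\log n)^{-1/3})$.
\end{enumerate}
\end{corollary}

\section{Lower Bounds with Population Convexity}\label{sec:lower}
\subsection{Arbitrary schedules}
In high dimension, the schedules of Corollary \ref{cor:upper} stop before most of the sample has been read. One might hope to use the rest through smaller steps, larger batches, restarts or another way of averaging. Our main theorem, proved in Appendices \ref{app:hard} and \ref{app:lower}, rules this out.

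\begin{theorem}[Lower bounds]\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\geq n_0$, all $d\geq1$ and every schedule $A$,
\[
\rcal_{n,d}(A)\geq c\min\Big\{\frac{d^{1/4}}{\sqrt{n\log n}},\ \frac1{(n\log n)^{1/3}}\Big\}.
\]
The bound is attained on a problem whose population risk is a convex polynomial of degree at most two. Together with Corollary \ref{cor:upper}, this gives
\[
\inf_A\rcal_{n,d}(A)\asymp(n\log n)^{-1/3}\qquad\text{for all }d\geq(n\log n)^{2/3}.
\]
\end{theorem}

\begin{remark}
The exponents arise as follows. To reach accuracy $\lambda$, a schedule needs a stretch of steps with $\sum\eta_t\asymp1/\lambda$ and $\sum\eta_t^2/B_t=O(1)$. Such a stretch averages at least $N\asymp\lambda^{-2}$ examples. Our loss records this average in $k\asymp\min\{d,N\}$ coordinates and rounds it to a point $v$ of a spherical code. Along $v$, the population risk has curvature $\lambda$, while the curvature of $F_S$ is smaller by an amount of order $b\asymp\sqrt{kN}/n$.

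Smoothness allows only a polynomially small initial push towards $v$. When $b\gg\lambda$, every later stretch of the same kind multiplies this push by $\exp(\Omega(b/\lambda))$. The push reaches constant size once $b/\lambda$ exceeds a multiple of $\log n$, and solving for $\lambda$ gives the theorem.
\end{remark}

\begin{remark}
The exponents do not change for $\alpha$-H\"older gradients with fixed $\alpha\in(0,1]$, the other relaxation studied in \cite{LY}. The second bound in Theorem \ref{thm:gen} uses smoothness only in an entropy integral, and it holds for H\"older gradients with a constant depending on $\alpha$. With $T\asymp\max\{n/\sqrt d,n^{2/3}\}$ it gives $O(\min\{d^{1/4}n^{-1/2},n^{-1/3}\})$. The lower bound applies because Lipschitz gradients are H\"older on a bounded set.
\end{remark}

\subsection{Square-summable step sizes}
For commonly used schedules, the same construction gives a larger lower bound.

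\begin{theorem}\label{thm:fixed}
For every $\bar\nu>0$ there are $c,C,n_0>0$ such that the following holds for $n\geq n_0$. Let $A$ have $B_t=1$, $\pi_t\propto\eta_t$ and $\sum_{t\leq T}\eta_t^2\leq\bar\nu$. Put
\[
H=\min\Big\{\sum_{t\leq T}\eta_t,\ \sqrt n\Big\},\qquad b_0=\frac{H\min\{\sqrt d,H\}}n.
\]
If $b_0H\geq C\log n$, then $\rcal_{n,d}(A)\geq cb_0$.
\end{theorem}

\begin{corollary}\label{cor:fixed}
The following hold for a sufficiently large constant $C$ and all large $n$.
\begin{enumerate}[(a)]
\item If $C(n\log n)^{2/3}\leq T\leq\min\{n,d\}$, then $\rcal_{n,d}(A_T)\asymp T/n$.
\item Let $A$ have $B_t=1$, $\pi_t\propto\eta_t$, $\sum_t\eta_t\asymp\sqrt n$ and $\sum_t\eta_t^2=O(1)$. If $d\geq C\log^2n$, then $\rcal_{n,d}(A)\asymp\min\{1,\sqrt{d/n}\}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (b) covers both tunings of \cite[Theorem 9]{LY}: $\eta_t\asymp T^{-1/2}$ with $T\asymp n$, and $\eta_t=\eta_1t^{-\theta}$ with $\eta_1\leq2$, $\theta\in(1/2,1)$ and $T\asymp n^{1/(2-2\theta)}$. Under population convexity, their worst case is no better than the uniform convergence bound. This does not contradict that theorem, since our $F_S$ is not convex. Our losses are not quadratic, so it does not imply failure for the AUC loss either.
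\end{remark}

\begin{remark}\label{rem:sharp}
Take $d\geq n$ and $T=\lceil C(n\log n)^{2/3}\rceil$. By Part (a) and Theorem \ref{thm:gen}, some problem has
\[
\max_{t\leq T}\epsilon_t=\Omega(T/n)=n^{-1/2}\exp\big(\Omega(T^{3/2}/n)\big).
\]
So the new exponent in Theorem \ref{thm:stab} has the right order at this horizon. By then, the expected number of steps that have reused an example is only $O(n^{1/3}\log^{4/3}n)$.
\end{remark}

\section{Conclusions}\label{sec:conc}
Under population convexity, sampling with replacement raises the sample complexity of SGD from $\varepsilon^{-2}$ to $\min\{\sqrt d\,\varepsilon^{-2},\varepsilon^{-3}\}$, up to logarithms. The standard schedule, stopped early, is optimal among all schedules up to $\sqrt{\log n}$, and up to constants in high dimension.

Three points remain open. We have not closed the logarithmic gap for $d<(n\log n)^{2/3}$. Our hard problem depends on the schedule, so the lower bound does not cover adaptive step sizes or stopping rules. Some restriction is necessary here, because a rule that skips repeated indices recovers one-pass SGD. Finally, we have not treated strongly convex population risks.

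\appendix
\numberwithin{theorem}{section}

\section{Proofs on Stability and Generalization}\label{app:upper}
Here $B_t=1$. Write $i_t=i_{t,1}$ and $U_t=\{i_1,\ldots,i_{t-1}\}$, so that $|U_t|\leq\min\{t,n\}$.

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Fix $i$ and let $z_j^{(i)}$ be the $j$-th example of $S^{(i)}$. Put $\Delta_t=\bw_t-\bw_t^{(i)}$ and $q_j=\nabla f(\bw_t;z_j)-\nabla f(\bw_t^{(i)};z_j^{(i)})$. The projection is non-expansive, and $i_t$ is independent of the samples and the earlier indices. Hence
\[
\ebb\|\Delta_{t+1}\|^2\leq\ebb\|\Delta_t\|^2+\frac1n\sum_{j=1}^n\ebb\big[\eta_t^2\|q_j\|^2-2\eta_t\langle\Delta_t,q_j\rangle\big].
\]
We have $\|q_i\|\leq2G$, and $\|q_j\|\leq L\|\Delta_t\|$ for $j\neq i$. Condition on $i_1,\ldots,i_{t-1}$. If $j\notin U_t\cup\{i\}$, then $z_j$ is independent of $(\bw_t,\bw_t^{(i)})$. Averaging over $z_j$ turns $\langle\Delta_t,q_j\rangle$ into
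\[
\langle\Delta_t,\nabla F(\bw_t)-\nabla F(\bw_t^{(i)})\rangle\geq0.
\]
For $j\in U_t\cup\{i\}$ we use the Cauchy--Schwarz inequality. Averaging over $i$ and applying Jensen's inequality gives
\[
\epsilon_{t+1}^2\leq\big(1+L^2\eta_t^2+2L\eta_t\min\{t/n,1\}\big)\epsilon_t^2+\frac{4G\eta_t}n\epsilon_t+\frac{4G^2\eta_t^2}n.
\]
We finish as in \cite[Theorem 8]{LY}. Since $\epsilon_1=0$, the quantity $E=\max_{j\leq t+1}\epsilon_j$ satisfies $E^2\leq\alpha_1E+\alpha_2$, where $\alpha_1=4GC_t\sum_{j\leq t}\eta_j/n$ and $\alpha_2=4G^2C_t\sum_{j\leq t}\eta_j^2/n$. Therefore $E\leq\alpha_1+\sqrt{\alpha_2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\ell(\bw;z)=\langle\nabla f(\bw;z),\bw-\bw^*\rangle$ and $\ell(\bw)=\ebb_z[\ell(\bw;z)]$. On $\Omega$, the function $\ell(\cdot;z)$ is $(G+LD)$-Lipschitz, is bounded by $GD$, and vanishes at $\bw^*$. Convexity gives $F(\bw)-F(\bw^*)\leq\ell(\bw)$. Define
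\[
\Gamma_t=\frac1n\sum_{i=1}^n\ebb\big[\ell(\bw_t)-\ell(\bw_t;z_i)\big].
\]
Expanding the square in \eqref{SGD} shows
\[
\ebb\|\bw_{t+1}-\bw^*\|^2\leq\ebb\|\bw_t-\bw^*\|^2-2\eta_t\big(\ebb[\ell(\bw_t)]-\Gamma_t\big)+\eta_t^2G^2.
\]
We sum over $t$ and use the convexity of $F$ to get
\[
\ebb[F(\bar\bw)]-F(\bw^*)\leq\frac{D^2+G^2\sum_t\eta_t^2}{2\sum_t\eta_t}+\max_{t\leq T}\Gamma_t.
\]
The iterate $\bw_t^{(i)}$ has the law of $\bw_t$ and is independent of $z_i$. Thus $\ebb[\ell(\bw_t)]=\ebb[\ell(\bw_t^{(i)};z_i)]$, and $\Gamma_t\leq(G+LD)\epsilon_t$.

For the second bound, condition on the indices. The terms with $i\notin U_t$ have mean zero. The remaining sum is at most $\sup_{\bw\in\Omega}Z(\bw)$, where
\[
Z(\bw)=\sum_{i\in U_t}\big(\ell(\bw)-\ell(\bw;z_i)\big)\leq2GD|U_t|.
\]
By Hoeffding's lemma, $Z(\bw)-Z(\bw')$ is centered and sub-Gaussian with parameter $(G+LD)\sqrt{|U_t|}\,\|\bw-\bw'\|$. For $r\leq D$, the set $\Omega$ has an $r$-net of size at most $(3D/r)^d$. Dudley's inequality \cite[Theorem 8.1.3]{Ver} therefore bounds $\ebb[\sup Z]$ by an absolute constant times
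\[
(G+LD)\sqrt{|U_t|}\int_0^D\sqrt{d\log(3D/r)}\,dr=O\big((G+LD)D\sqrt{d|U_t|}\big).
\]
The claim follows from $|U_t|\leq T_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Theorem \ref{thm:gen} gives $\rcal_{n,d}(A_T)=O(T^{-1/2}+\sqrt{dT}/n)$. This proves Part (a) for $d\leq n^2$, and the claim is trivial for larger $d$. In Part (b) we have $T\leq n$ and $C_T\leq\exp(2+T^{3/2}/n)\leq e^2n^{1/7}$. Theorem \ref{thm:stab} gives
\[
\max_{t\leq T}\epsilon_t\leq6C_Tn^{-1/2}=O(n^{-5/14})=O(T^{-1/2}),
\]
and Theorem \ref{thm:gen} completes the proof.
\end{proof}

\section{A Hard Problem for a Given Schedule}\label{app:hard}
From now on $n$ is sufficiently large. In this appendix, $O(\cdot)$ hides absolute constants only. Fix a schedule, and extend it by $\eta_t=B_t=1$ and $\pi_t=0$ for $t>T$. The \emph{time} of step $t$ is $\tau_t=\sum_{j<t}\eta_j$. An interval of steps $J=[t',t)=\{t',\ldots,t-1\}$ has \emph{length} $\tau(J)$ and \emph{noise} $\nu(J)$, given by
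\[
\tau(J)=\sum_{j\in J}\eta_j,\qquad\nu(J)=\sum_{j\in J}\eta_j^2/B_j.
\]
Since $\eta_j\leq2$, we have $\nu(J)\leq2\tau(J)$.

\subsection{The construction}
The parameters are real numbers $N$ and $\lambda$, an integer $k$, and an interval $I=[t_0,t_1)$. Write $\tau^-=\tau_{t_0}$, $\tau^+=\tau_{t_1}$ and $b=\sqrt{kN}/(100n)$. We require
\begin{equation}\label{cond}
\begin{gathered}
N\leq n,\qquad1\leq k\leq\min\{10^{-6}N,\,d/4\},\qquad n^{-1/2}\leq\lambda\leq b/40,\\
\tau(I)^2\geq N(1+\nu(I)),\qquad\tau^+\leq n^2/4.
\end{gathered}
\end{equation}
These conditions imply $\lambda\leq10^{-6}$, $\sqrt{kN}\geq4000\sqrt n$, $k\geq4000^2$ and $2k+2\leq d$. We also set
\[
a=1/20,\qquad\beta=n^{-20},\qquad\delta=n^{-50}.
\]

\textbf{Gates}. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\rec(s)=\chi(s-\tau^-+1)\,\chi(\tau^++1-s),\qquad\on(s)=\chi(s-\tau^+-2).
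\]
The gate $\rec$ equals $1$ on $[\tau^-,\tau^+]$ and vanishes outside $(\tau^--1,\tau^++1)$. The gate $\on$ vanishes up to $\tau^++2$ and equals $1$ from $\tau^++3$ on.

\smallskip
\textbf{Code}. Let $\vcal$ be a maximal set of unit vectors in $\rbb^k$ with pairwise inner products at most $1/2$. It is finite by compactness. For $h\in\rbb^k$, let $\dec(h)$ maximize $\langle v,h\rangle$ over $v\in\vcal$, with ties broken in a fixed order. Maximality gives
\begin{equation}\label{cover}
\langle\dec(h),h\rangle\geq\|h\|/2.
\end{equation}
Let $V$ be the convolution of $\dec$ with the density $h\mapsto\prod_{j\leq k}n^3\chi'(n^3h_j)$. This density is supported within distance $n^{-5/2}$ of the origin. We have $\|V\|\leq1$, and each partial derivative of $V$ of order one or two has norm $O(n^6)$. Since $k\leq n$, the first two derivatives of $V$ have operator norm $O(n^7)$.

\smallskip
\textbf{Amplifier}. For $h,g\in\rbb^k$, define
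\[
\psi_v(h)=\tfrac12\big(8\langle v,h\rangle-7\|h\|\big)_+^2,\qquad\Psi(h;g)=\sum_{v\in\vcal}\sin(\langle v,g\rangle)\,\psi_v(h).
\]

\begin{lemma}\label{lem:psi}
The gradient of $\Psi(\cdot;g)$ is $15$-Lipschitz and satisfies $\|\nabla\Psi(h;g)\|\leq4\|h\|$. For $v\in\vcal$ and $r\geq0$, we have $\nabla\Psi(rv;g)=r\sin(\langle v,g\rangle)v$.
\end{lemma}
\begin{proof}
The function $\psi_v$ is supported on the convex cone $\mathcal K_v=\{h:8\langle v,h\rangle\geq7\|h\|\}$, whose half-angle is below $30^\circ$. Distinct codewords are at least $60^\circ$ apart, so distinct cones meet only at $0$. In the interior of $\mathcal K_v$, put $\hat h=h/\|h\|$, $q=8\langle v,h\rangle-7\|h\|\in(0,\|h\|]$ and $\zeta=8v-7\hat h$. Then $\|\zeta\|^2=113-112\langle v,\hat h\rangle\leq15$, and
\[
\nabla\psi_v=q\zeta,\qquad\nabla^2\psi_v=\zeta\zeta^\top-\frac{7q}{\|h\|}\big(\mathrm{Id}-\hat h\hat h^\top\big).
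\]
The Hessian has eigenvalues in $[-7,15]$, and the gradient tends to zero at the boundary of the cone. Any segment splits into finitely many pieces, each of which lies in one cone or has $\nabla\Psi=0$. This gives the Lipschitz bound. The other claims follow from the formula for $\nabla\psi_v$.
\end{proof}

\textbf{Loss}. A model is $\bw=(x,y,m,u)\in\Omega=[0,1]\times[0,1]\times\mathbb B\times\mathbb B$, where $\mathbb B$ is the unit ball of $\rbb^k$. Any remaining coordinates of $\rbb^d$ are fixed at zero. The projection acts on each block separately. The coordinate $x$ will measure progress, $y$ is a clock, $m$ is a memory, and $u$ is the block that overfits.

An example is $z=(\xi,g)$, where $\xi$ is a uniform sign and $g$ is an independent standard Gaussian vector in $\rbb^k$. Let $\tilde g=g$ if $\|g\|\leq n^2$, and $\tilde g=0$ otherwise. With $Q(y,m)=\on(n^2y)V(m/\beta)$, define
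\begin{equation}\label{loss}
\begin{split}
f(\bw;z)={}&-\lambda x-n^{-2}y+\tfrac\lambda2\|u\|^2\\
&-a\xi x-\beta\rec(n^2y)\langle m,\tilde g\rangle-a\Psi\big(u+\delta Q(y,m);g\big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:class}
This problem belongs to $\mathcal P_d$, and $F(\bw)=-\lambda x-n^{-2}y+\frac\lambda2\|u\|^2$. In particular, on $\Omega$,
\begin{equation}\label{excess}
F(\bw)-F(\bw^*)\geq\lambda(1-x)+\tfrac\lambda2\|u\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $\bw$, the second line of \eqref{loss} is bounded and odd in $z$, so its mean is zero. The diameter of $\Omega$ is $\sqrt{10}$. On $\Omega$, the term containing $\rec$ has first and second derivatives of norm $O(\beta n^6)$. The map $\delta Q$ and its first two derivatives have norm $O(\delta\beta^{-2}n^7)=O(n^{-3})$. By Lemma \ref{lem:psi} and the chain rule, $\nabla f$ is bounded on $\Omega$ by $2\lambda+5a+O(n^{-2})$, and its Lipschitz constant there is at most $\lambda+15a+O(n^{-3})$. Both numbers are below $1$.
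\end{proof}

\subsection{Progress requires a long interval with little noise}
\begin{lemma}\label{lem:progress}
Let $J=[t',t)$ satisfy $\tau(J)\leq1/(30\lambda)$. If $t'=1$ or $\nu(J)\geq500$, then $\ebb[1-x_t]\geq1/10$.
\end{lemma}
\begin{proof}
Let $\hat\xi_j$ be the mean of $\xi$ over batch $j$, and let $\bar\xi$ be its mean over $S$. Then $x_{j+1}$ is the projection onto $[0,1]$ of $x_j+\eta_j(\lambda+a\hat\xi_j)$, a number smaller than $\pi/2$. On $(-\infty,\pi/2]$, this projection does not decrease $\cos(2x)$. Hence
\[
\cos(2x_{j+1})\geq\cos(2x_j+2a\eta_j\hat\xi_j)-2\lambda\eta_j.
\]
Put $\vartheta=2a\eta_j/B_j$ and $\kappa_j=(\cos\vartheta)^{B_j}$. Given $S$ and the earlier indices, the mean of $\exp(2\mathrm ia\eta_j\hat\xi_j)$ is $(\cos\vartheta+\mathrm i\bar\xi\sin\vartheta)^{B_j}$. This differs from $\kappa_j$ by at most $B_j|\bar\xi|\vartheta=2a\eta_j|\bar\xi|$. Since $\ebb|\bar\xi|\leq n^{-1/2}\leq\lambda$, the numbers $\phi_j=\ebb[\cos(2x_j)]$ satisfy
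\[
\phi_{j+1}\geq\kappa_j\phi_j-3\lambda\eta_j,\qquad0<\kappa_j\leq\exp\big(-\eta_j^2/(200B_j)\big).
\]
Thus $\phi_t\geq\phi_{t'}\prod_{j\in J}\kappa_j-0.1$. If $t'=1$, then $\phi_{t'}=1$. If $\nu(J)\geq500$, then the product is at most $e^{-2.5}<0.1$. In both cases $\phi_t\geq-0.2$. The claim follows from $\cos(2x)\leq\cos2+2(1-x)$ on $[0,1]$ and $\cos2<-0.4$.
\end{proof}

\subsection{The memory selects a direction of negative curvature}
Let $\omega_t=\eta_t\rec(\tau_t)$, and define
\[
W_i=\sum_t\frac{\omega_t}{B_t}\,\#\{l:i_{t,l}=i\},\qquad M=\sum_{i=1}^nW_ig_i,\qquad v^\star=\dec(M).
\]
Let $t_2$ be the first step with $\tau_{t_2}\geq\tau^++3/2$. Let $\mathcal F$ be the $\sigma$-algebra generated by $S$ and the indices drawn before step $t_2$. Since $\omega_t=0$ for $t\geq t_2$, both $M$ and $v^\star$ are $\mathcal F$-measurable.

\begin{lemma}\label{lem:event}
Let $\ecal\in\mathcal F$ be the event that
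\begin{enumerate}[(i)]
\item $\|g_i\|\leq n^2$ for all $i$;
\item $V=v^\star$ on the ball of radius $n^{-2}$ around $M$;
\item $\frac1n\sum_{i=1}^n\sin(\langle v^\star,g_i\rangle)\geq b$.
\end{enumerate}
Then $\Pr(\ecal)\geq1/2$.
\end{lemma}
\begin{proof}
By Markov's inequality, (i) fails with probability at most $nk/n^4\leq n^{-2}$. Put $\Lambda=\sum_iW_i=\sum_t\omega_t\geq\tau(I)\geq1$, $p=W/\|W\|$ and $Y=\sum_ip_ig_i$. Given the indices, $Y$ is standard Gaussian. Moreover, $M=\|W\|Y$ and $v^\star=\dec(Y)$.

\emph{Property (ii).} Let $\mathcal A_v=\dec^{-1}(v)$. For $h\in\mathcal A_v+v/n$ and every codeword $v'\neq v$, we have $\langle v-v',h\rangle\geq1/(2n)$. So these translated cells are disjoint, and $\dec=v$ on the open ball of radius $1/(4n)$ around such an $h$. Translating the Gaussian density gives
\begin{align*}
\sum_v\Pr(Y\in\mathcal A_v+v/n)&=\ebb\exp\Big(-\frac{\langle\dec(Y),Y\rangle}n-\frac1{2n^2}\Big)\\
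&\geq1-\frac{\sqrt k}n-\frac1{2n^2}\geq1-\frac2{\sqrt n}.
\end{align*}
Also $\|W\|\geq\Lambda/\sqrt n\geq n^{-1/2}$. Hence, with probability at least $1-2/\sqrt n$, the map $\dec$ is constant on the open ball of radius $n^{-3/2}/4$ around $M$. This implies (ii), because $n^{-2}+n^{-5/2}<n^{-3/2}/4$.

\emph{Property (iii).} The steps outside $I$ with $\omega_t>0$ have total length at most $4$. By \eqref{cond},
\[
\ebb\|W\|^2\leq\sum_t\frac{\omega_t^2}{B_t}+\frac{\Lambda^2}n\leq\nu(I)+8+\frac{\Lambda^2}n\leq\frac{9\Lambda^2}N.
\]
So $\sum_ip_i=\Lambda/\|W\|\geq\sqrt N/10$ with probability at least $0.9$. By Chebyshev's inequality, $\sqrt k/2\leq\|Y\|\leq2\sqrt k$ with probability at least $0.99$. In that case \eqref{cover} gives $\theta:=\langle v^\star,Y\rangle\in[\sqrt k/4,2\sqrt k]$.

Condition on indices and a value of $Y$ with these two properties. The vector $(\langle v^\star,g_i\rangle)_{i\leq n}$ is then Gaussian with mean $\theta p$ and covariance $\mathrm{Id}-pp^\top$. Let $\Sigma=\sum_i\sin(\langle v^\star,g_i\rangle)$. Using $p_i\geq0$, $\sin s\geq s-s^2/2$ and $k\leq10^{-3}\sqrt{kN}$, its conditional mean is
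\begin{align*}
\sum_ie^{-(1-p_i^2)/2}\sin(\theta p_i)&\geq e^{-1/2}\theta\sum_ip_i-\frac{\theta^2}2\\
&\geq0.015\sqrt{kN}-2k\geq0.013\sqrt{kN}.
\end{align*}
The Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM} bounds the variance of a Lipschitz function of a standard Gaussian vector by its squared Lipschitz constant. So $\Sigma$ has conditional variance at most $n$. Since $0.003\sqrt{kN}\geq12\sqrt n$, we have $\Sigma\geq0.01\sqrt{kN}=nb$ with conditional probability at least $0.99$. The failure probabilities above sum to less than $1/2$.
\end{proof}

\subsection{The trajectory and its amplification}
Let $s_t=n^2y_t$ be the clock reading. For $t\geq t_2$, define
\[
\sigma_t=\delta\on(s_t),\qquad\gamma_t=\eta_t\Big(\frac a{B_t}\sum_{l=1}^{B_t}\sin(\langle v^\star,g_{i_{t,l}}\rangle)-\lambda\Big).
\]
Note that $|\gamma_t|\leq\eta_t/10\leq1/5$.

\begin{lemma}\label{lem:traj}
On $\ecal$, we have $u_t=0$ for $t\leq t_2$. For $t\geq t_2$, we have $u_t=(r_t-\sigma_t)v^\star$, where $r_t\geq0$ and
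\begin{equation}\label{rec}
r_{t+1}\geq\min\big\{1,\ (1+\gamma_t)r_t+\eta_t\lambda\sigma_t\big\}.
\end{equation}
Moreover, $r_t\geq n^{-51}$ whenever $\tau_t\geq\tau^++7$.
\end{lemma}
\begin{proof}
\emph{Clock.} Everywhere on $\Omega$,
\[
-n^2\partial_yf=1+O(\beta n^6+\delta n^4)=1+O(n^{-14}).
\]
Hence $s_{t+1}=\min\{n^2,s_t+\eta_t(1+O(n^{-14}))\}$. The sequence $s_t$ is nondecreasing, and $|s_t-\tau_t|=O(n^{-12})$ as long as $\tau_t\leq n^2/2$. Consequently $\sigma_t$ is nondecreasing, and $\sigma_t=\delta$ whenever $\tau_t\geq\tau^++4$.

\emph{Memory.} For $t<t_2$ we have $s_t<\tau^++2$, so $Q$ vanishes near $(y_t,m_t)$. Since $\nabla\Psi(0;g)=0$, the block $u$ stays at zero, and
\[
m_{t+1}=m_t+\frac{\beta\eta_t\rec(s_t)}{B_t}\sum_lg_{i_{t,l}}.
\]
The projection is inactive because these increments have total norm at most $\beta n^4$. Comparing $\rec(s_t)$ with $\rec(\tau_t)$ gives
\[
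\|m_{t_2}/\beta-M\|=O(n^2\cdot n^{-12}\cdot n^2)=O(n^{-8}).
\]
By (ii), $V=v^\star$ in a neighborhood of $m_{t_2}/\beta$. For $t\geq t_2$ we have $s_t>\tau^++1$, so $\rec(s_t)=0$. By induction, $\nabla_mf(\bw_t;z)=0$ for every $z$, and $m_t=m_{t_2}$, for all $t\geq t_2$. In particular, $\delta Q(y_t,m_t)=\sigma_tv^\star$.

\emph{The block $u$.} The representation holds at $t_2$ with $r_{t_2}=\sigma_{t_2}$. Suppose that it holds at $t$. The argument of $\Psi$ is then $r_tv^\star$. By Lemma \ref{lem:psi}, the new value of $u$ before projection is
\[
\big((1+\gamma_t)r_t+\eta_t\lambda\sigma_t-\sigma_t\big)v^\star.
\]
The coefficient is at least $-\delta$, so the projection can only cap it at $1$. Adding $\sigma_{t+1}\geq\sigma_t\geq0$ proves \eqref{rec}, and hence $r_{t+1}\geq0$.

Finally, let $\tau_t\geq\tau^++7$, and let $[t',t)$ be the shortest interval ending at $t$ with length at least $1$. Its length is below $3$, so $\sigma_j=\delta$ on it. For $0\leq s\leq3$ we have $(1-\eta_j/10)s/2+\eta_j\geq(s+\eta_j)/2$. Induction with \eqref{rec} gives $r_j\geq\lambda\delta(\tau_j-\tau_{t'})/2$ for $t'\leq j\leq t$. Thus $r_t\geq\lambda\delta/2\geq n^{-51}$.
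\end{proof}

Given $\bar\nu>0$, call a step $t$ \emph{amplified} if there is an interval $J=[t',t)$ with
\begin{equation}\label{amp}
\tau_{t'}\geq\tau^++7,\qquad\nu(J)\leq\bar\nu,\qquad b\,\tau(J)\geq3000\log n.
\end{equation}

\begin{proposition}\label{prop:amp}
Assume \eqref{cond}, and suppose that the weights $\pi_t$ of the amplified steps sum to at least $1/4$. Then $\ebb[F(\bar\bw)]-F(\bw^*)\geq c\lambda$ for $n\geq n_0$, where $c>0$ and $n_0$ depend only on $\bar\nu$.
\end{proposition}
\begin{proof}
Condition on $\mathcal F$ and suppose that $\ecal$ holds. The variables $\gamma_j$, $j\geq t_2$, are then independent. By (iii) and $\lambda\leq b/40$, their means satisfy $\eta_jb/40\leq\mu_j\leq1/10$. Their variances are at most $a^2\eta_j^2/B_j$.

Put $X_j=\log(1+\gamma_j)$. On $[-1/5,1/5]$, the function $\log(1+s)$ is $2$-Lipschitz and at least $s-s^2$. Therefore
\[
\ebb[X_j\mid\mathcal F]\geq\frac{\eta_jb}{50}-\frac{a^2\eta_j^2}{B_j},\qquad\mathrm{Var}(X_j\mid\mathcal F)\leq\frac{4a^2\eta_j^2}{B_j}.
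\]
Let $t$ be amplified, with $J=[t',t)$ as in \eqref{amp}. Write $R_j=\sum_{l=j}^{t-1}X_l$, so that $R_t=0$. By \eqref{rec}, $\log r_{j+1}\geq\min\{0,\log r_j+X_j\}$ for $j\in J$. Unrolling this gives
\[
\log r_t\geq\min\Big\{\log r_{t'}+R_{t'},\ \min_{t'<j\leq t}R_j\Big\}.
\]
Apply Kolmogorov's maximal inequality to the $X_j$ in reverse order. With probability at least $3/4$, all the $R_j$ with $t'\leq j\leq t$ are within $4a\sqrt{\bar\nu}$ of their means. Put $K=a^2\bar\nu+4a\sqrt{\bar\nu}$. On this event, each $R_j\geq-K$, and $R_{t'}\geq60\log n-K$. Since $r_{t'}\geq n^{-51}$, we get $r_t\geq e^{-K}$. Hence $\ebb[r_t\mid\ecal]\geq\frac34e^{-K}$.

Let $\bar u=\sum_t\pi_tu_t$. On $\ecal$, we have $\langle u_t,v^\star\rangle\geq-\delta$ for all $t$, and $\langle u_t,v^\star\rangle\geq r_t-\delta$ for amplified $t$. Thus
\[
\ebb[\langle\bar u,v^\star\rangle\mid\ecal]\geq\tfrac3{16}e^{-K}-\delta\geq\tfrac18e^{-K}.
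\]
Jensen's inequality and Lemma \ref{lem:event} give $\ebb\|\bar u\|^2\geq e^{-2K}/128$. The claim follows from \eqref{excess}.
\end{proof}

\section{Proofs on Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let
\[
\lambda=c_1\min\big\{d^{1/4}(n\log n)^{-1/2},\ (n\log n)^{-1/3}\big\},
\]
where $c_1\in(0,1]$ is an absolute constant chosen below. Every learning algorithm has worst-case excess risk $\Omega(n^{-1/2})$ for the loss $zw$ with $w\in[-1,1]$ and $z\in\{\pm1\}$; this is the classical bound of \cite{NY}. We may therefore assume $\lambda\geq n^{-1/2}$, which implies $d\geq\log^2n$.

\emph{Choice of $N$ and $k$.} Set
\[
H=\frac1{30\lambda},\qquad N=\frac{H^2}{5000},\qquad k=\big\lfloor\min\{10^{-6}N,\,d/4\}\big\rfloor.
\]
Then $n^{1/3}/30\leq H\leq\sqrt n$, $N\leq n$ and $1\leq k\asymp\min\{\lambda^{-2},d\}$. For an absolute constant $c_2>0$ that does not depend on $c_1$,
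\[
\frac b\lambda\geq\frac{c_2}n\min\big\{\lambda^{-3},\sqrt d\,\lambda^{-2}\big\}\geq\frac{c_2}{c_1^2}\log n.
\]
Fix $c_1$ so that $b/\lambda\geq450000\log n$. The first line of \eqref{cond} then holds.

\emph{Choice of $I$.} For each $t$, let $J_t=[t',t)$ be the longest interval ending at $t$ with length at most $H$. Call $t$ \emph{settled} if $t'>1$ and $\nu(J_t)<500$. A settled step has $\tau(J_t)>H-2$. There are two cases.

Suppose first that some settled step has time at most $n^2/4$, and let $t^\circ$ be the first one. Let $I$ be the longest initial segment of $J_{t^\circ}$ with length at most $H/2$. Then $\tau(I)\geq H/3$ and $\nu(I)<500$, so $\tau(I)^2\geq N(1+\nu(I))$.

Otherwise, let $I=[1,t_1)$ be the longest initial interval with length at most $n^2/8$. Then $\tau(I)\geq n^2/8-2$, so $N(1+\nu(I))\leq3n\tau(I)\leq\tau(I)^2$.

In both cases \eqref{cond} holds, and every settled $t$ satisfies $\tau_t\geq\tau^++H/2-2$.

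\emph{Settled steps are amplified.} Let $t$ be settled, and let $J$ be the longest interval ending at $t$ with length at most $H/4$. Then $J\subseteq J_t$, so $\nu(J)<500$. The interval starts at a time at least $\tau^++H/4-2\geq\tau^++7$. Its length is at least $H/5$, so
\[
b\,\tau(J)\geq\frac b{150\lambda}\geq3000\log n.
\]
Thus $t$ is amplified with $\bar\nu=500$.

\emph{Conclusion.} Run SGD on the loss \eqref{loss}. If the settled steps have total weight at least $1/2$, Proposition \ref{prop:amp} gives excess risk $\Omega(\lambda)$. Otherwise the unsettled steps have total weight above $1/2$. Lemma \ref{lem:progress} applies to each of them with $J=J_t$, so $\ebb[1-\sum_t\pi_tx_t]\geq1/20$. By \eqref{excess}, the excess risk is at least $\lambda/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Constants in this proof may depend on $\bar\nu$. Since $H^2\leq n$, the hypothesis gives $\min\{\sqrt d,H\}\geq C\log n$ and $b_0\geq Cn^{-1/2}\log n$. Let $I=[1,t_1)$ be the longest initial interval with length at most $H/4$. Then $\tau(I)\geq H/5$ and $\nu(I)\leq\bar\nu$. Set
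\[
N=\frac{H^2}{25(1+\bar\nu)},\qquad k=\big\lfloor\min\{10^{-6}N,\,d/4\}\big\rfloor,\qquad\lambda=\frac b{40}.
\]
For large $C$ and $n$, we have $b\asymp b_0$ and \eqref{cond} holds.

Let $t\leq T$ satisfy $\tau_t\geq H/2$, and let $J$ be the longest interval ending at $t$ with length at most $H/5$. It starts at a time at least $0.3H\geq\tau^++7$, and $\nu(J)\leq\bar\nu$. For large $C$, we also have $b\tau(J)\geq bH/6\geq3000\log n$. So $t$ is amplified.

The steps with $\tau_t<H/2$ have total length at most $H/2+2\leq\frac34\sum_{t\leq T}\eta_t$. The amplified steps therefore have total weight at least $1/4$. Proposition \ref{prop:amp} gives excess risk $\Omega(\lambda)=\Omega(b_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
In Part (a), $H=\sqrt T$, $b_0=T/n$ and $b_0H=T^{3/2}/n$. In Part (b), $H\asymp\sqrt n$, $b_0\asymp\min\{1,\sqrt{d/n}\}$ and $b_0H\asymp\min\{\sqrt n,\sqrt d\}$. Theorem \ref{thm:fixed} gives the lower bound in both cases. Theorem \ref{thm:gen} gives the upper bound $O(1/H+b_0)$, which is $O(b_0)$ because $b_0H\geq1$.
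\end{proof}

\end{document}
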